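# A Short Proof of Exact Constraint Reduction for Semidefinite Manifold Unfolding

Claude

*Autonomous unpublished manuscript*

## Abstract

When a semidefinite program fixes all distances within a $d$-dimensional cluster of points, its feasible Gram matrices lie in an explicit face of the semidefinite cone. The constraint reduction theorem says that, on this face, the distances among $d+1$ affinely independent points of the cluster imply all the others. We prove this theorem by comparing two quadratic forms on vectors whose entries sum to zero. One elementary identity yields both the face and the redundancy of the constraints. We also prove the accompanying variable reduction theorem in full, and the extension to several clusters. Only basic linear algebra is assumed.

**Keywords:** facial reduction, Euclidean distance matrices, semidefinite programming

## 1. Introduction

Maximum variance unfolding (Weinberger and Saul, 2004) embeds a data set by solving a semidefinite program (SDP) for its Gram matrix. The matrix has one row for each point, and there is one constraint for each preserved distance, so the program quickly becomes too large to solve.

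The paper *Large-Scale Manifold Learning by Semidefinite Facial Reduction*, cited here as [SFU], preserves whole clusters of points and then shrinks the program without changing its solutions. Two theorems justify this. The *variable reduction theorem* of Krislock and Wolkowicz (2010) confines the Gram matrix to a small face of the semidefinite cone. The *constraint reduction theorem*, which is the main theorem of [SFU], discards nearly all of the distance constraints within a cluster. Its proof there combines a calculation with adjoint operators, two recenterings, a second change of basis, and a uniqueness argument for a matrix equation.

In this paper we replace those steps by one observation: prescribing the distances on a set of points is the same as prescribing a quadratic form on the zero-sum vectors supported on that set. Each inclusion in the constraint reduction theorem then takes a few lines. The theorems and the observation are known; our contribution is the shorter derivation.

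Section 2 fixes notation and Section 3 reviews earlier work. Section 4 contains all of the proofs. Section 5 compares them with previous arguments, and Section 6 concludes.

## 2. Notation

We write $\mathcal S^n$, $\mathcal S^n_+$ and $\mathcal S^n_{++}$ for the real symmetric, positive semidefinite and positive definite matrices of order $n$. The all-ones vector is $e$, and $\mathcal S^n_C=\{K\in\mathcal S^n:Ke=0\}$ is the space of centered matrices.

A Euclidean distance matrix (EDM) has the form $D_{ij}=\|x_i-x_j\|^2$. Its *embedding dimension* is the least $d$ for which the points can be chosen in $\mathbb R^d$. Given $D$, we say that $K\in\mathcal S^n$ *fits* an index set $\mathcal A$ if

$$K_{ii}+K_{jj}-2K_{ij}=D_{ij}\qquad\text{for all } i,j\in\mathcal A .$$

The zero-sum vectors supported on $\mathcal A$ form the subspace

$$\mathcal L_{\mathcal A}=\{u\in\mathbb R^n:\ e^\top u=0,\ \ u_i=0\text{ for } i\notin\mathcal A\}.$$

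## 3. Background

Facial reduction goes back to Borwein and Wolkowicz (1981). Krislock and Wolkowicz (2010) determined the face associated with a clique of known distances, and the thesis of Krislock (2010) develops this theory to reduce both variables and constraints. Drusvyatskiy et al. (2015) later explained the variable reduction through exposed faces of projected cones.

The ideas we use come from distance geometry. Studying an EDM on zero-sum vectors is due to Schoenberg (1935), and Lemma 1 below is a form of his correspondence. Our subspace $\mathcal N$ of affine dependencies is the *Gale space*, whose relation to null spaces of Gram matrices is used extensively by Alfakih (2012, 2015).

The closest geometric argument comes from rigidity theory. An affine map that preserves edge lengths is an isometry unless the edge directions lie on a conic at infinity (Connelly, 2005). Gortler et al. (2010, Lemma 3.4 and Section 4) combine this principle with affine dependencies, and note that an affinely spanning clique excludes such a conic. None of these results is assumed below.

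We do use the usual description of a face. If $W$ has orthonormal columns and $K\succeq0$, then

$$K=WZW^\top\text{ for some }Z\succeq0\quad\Longleftrightarrow\quad Ku=0\ \text{ for all }u\in\mathbf{null}(W^\top).\tag{1}$$

The forward implication is immediate. Conversely, the condition on the right gives $K(I-WW^\top)=0$. By symmetry $K=KWW^\top=WW^\top K$, so we may take $Z=W^\top KW$.

## 4. Facial reduction by zero-sum vectors

### 4.1. Overview of the proof

Let $1\le p\le n$ and let $\mathcal C=\{1,\dots,p\}$ be the cluster. Let $D\in\mathcal S^p$ be an EDM with embedding dimension $d$, realized by the columns $x_1,\dots,x_p$ of a matrix $P\in\mathbb R^{d\times p}$ with $Pe=0$. The feasible set is

$$\mathcal F=\{K\in\mathcal S^n_+\cap\mathcal S^n_C:\ K\text{ fits }\mathcal C\}.$$

Let the columns of $\bar U\in\mathbb R^{p\times(d+1)}$ be an orthonormal basis of $\mathbf{range}\,[\,P^\top\ \ e\,]$. Put $r=n-p+d+1$ and

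$$U=\begin{bmatrix}\bar U&0\\0&I_{n-p}\end{bmatrix}\in\mathbb R^{n\times r},\qquad X=[\,P\ \ 0\,]\in\mathbb R^{d\times n}.$$

By definition, $U^\top u=0$ means that $u$ is supported on $\mathcal C$, has sum zero, and satisfies $Xu=0$. That is,

$$\mathcal N:=\mathbf{null}(U^\top)=\{u\in\mathcal L_{\mathcal C}:Xu=0\}.\tag{2}$$

The proof has three steps: (I) express distance constraints as an equality of quadratic forms; (II) evaluate the forms on $\mathcal N$ to obtain the face; (III) subtract an element of $\mathcal N$ to move any vector of $\mathcal L_{\mathcal C}$ onto the retained points.

### 4.2. Distances as a quadratic form (Step I)

**Lemma 1** *A matrix $K\in\mathcal S^n$ fits $\mathcal A\subseteq\mathcal C$ if and only if*

$$u^\top Ku=\|Xu\|^2\qquad\text{for all }u\in\mathcal L_{\mathcal A}.$$

**Proof** If $K$ fits $\mathcal A$, then $M=K-X^\top X$ satisfies $M_{ij}=\tfrac12(M_{ii}+M_{jj})$ for $i,j\in\mathcal A$. Hence, for $u\in\mathcal L_{\mathcal A}$,

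$$u^\top Mu=\Big(\sum_i u_i\Big)\Big(\sum_j u_jM_{jj}\Big)=0 .$$

For the converse, take $u$ to be the difference of the $i$-th and $j$-th unit vectors. ■

### 4.3. Reducing the variables (Step II)

The two theorems are numbered as in [SFU]. Only item 1 of the first is needed for the second.

**Theorem 1 (Krislock and Wolkowicz, 2010, Theorem 2.3)** *Choose $V$ so that $\big[\,V\ \ U^\top e/\|U^\top e\|\,\big]$ is orthogonal, and put $W=UV$. Then:*

1. $\mathcal F\subseteq U\mathcal S^r_+U^\top$;
2. $\mathcal F\subseteq W\mathcal S^{r-1}_+W^\top$;
3. *$W\bar ZW^\top\in\mathcal F$ for some $\bar Z\in\mathcal S^{r-1}_{++}$.*

**Proof** *Item 1.* Let $K\in\mathcal F$ and $u\in\mathcal N$. Lemma 1 gives $u^\top Ku=\|Xu\|^2=0$, so $Ku=0$ because $K\succeq0$. Now apply (1).

*Item 2.* We have $W^\top u=0$ exactly when $U^\top u$ is a multiple of $U^\top e$, so $\mathbf{null}(W^\top)=\mathcal N+\mathbb Re$. Every $K\in\mathcal F$ annihilates both summands, and (1) applies again.

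*Item 3.* Let $\Pi$ be the orthogonal projector with null space $\mathcal L_{\mathcal C}+\mathbb Re$, and put $K_0=X^\top X+\Pi\succeq0$. This matrix is centered because $Xe=0$, and it fits $\mathcal C$ by Lemma 1. Thus $K_0\in\mathcal F$, and item 2 gives $K_0=W\bar ZW^\top$ with $\bar Z\succeq0$. Moreover,

$$\mathbf{null}(K_0)=\mathbf{null}(X)\cap(\mathcal L_{\mathcal C}+\mathbb Re)=\mathcal N+\mathbb Re=\mathbf{null}(W^\top).$$

So $K_0$ has rank $r-1$, and $\bar Z$ is positive definite. ■

### 4.4. Reducing the constraints (Step III)

We now come to the main theorem.

**Theorem 2 ([SFU, Theorem 2])** *If $\mathcal B\subseteq\mathcal C$ and the principal submatrix $D[\mathcal B]$ has embedding dimension $d$, then*

$$\mathcal F=\big\{K\in(U\mathcal S^r_+U^\top)\cap\mathcal S^n_C:\ K\text{ fits }\mathcal B\big\}.$$

**Proof** The inclusion $\subseteq$ follows from item 1, proved above, and $\mathcal B\subseteq\mathcal C$.

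Let $K$ belong to the right-hand side, and let $u\in\mathcal L_{\mathcal C}$. The differences $x_i-x_j$ with $i,j\in\mathcal B$ span $\mathbb R^d$, since otherwise $D[\mathcal B]$ would be realized in a smaller dimension. Hence $Xu=Xv$ for some $v\in\mathcal L_{\mathcal B}$. By (2), $U^\top(u-v)=0$, so $Ku=Kv$. The symmetry of $K$ and Lemma 1 for $\mathcal B$ now give

$$u^\top Ku=v^\top Kv=\|Xv\|^2=\|Xu\|^2.\tag{3}$$

By Lemma 1, $K$ fits $\mathcal C$. It is positive semidefinite and centered by assumption, so $K\in\mathcal F$. ■

To see the idea in a small case, take a unit square with $x_4-x_1=(x_2-x_1)+(x_3-x_1)$, and let $\mathcal B=\{1,2,3\}$. The discarded diagonal corresponds to $u=(-1,0,0,1)^\top$. The vector $v=(-2,1,1,0)^\top$ describes the same displacement using only retained points. A matrix in the face cannot distinguish $u$ from $v$, and the retained distances force $v^\top Kv=2$, the correct squared length.

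### 4.5. The reduced SDP

Suppose that $\{1,\dots,n\}$ is partitioned into clusters $\mathcal C_1,\dots,\mathcal C_q$, each with a prescribed EDM of embedding dimension $d_\ell$. Choose $\mathcal B_\ell\subseteq\mathcal C_\ell$ indexing $d_\ell+1$ affinely independent points. Define $\bar U_\ell$ and $\mathcal N_\ell\subseteq\mathbb R^n$ for each cluster as in Section 4.1. The block-diagonal matrix $\hat U$ with blocks $\bar U_1,\dots,\bar U_q$ has orthonormal columns, and

$$\mathbf{null}(\hat U^\top)=\mathcal N_1+\dots+\mathcal N_q .$$

By Theorem 2 and (1), a matrix $K\in\mathcal S^n_+\cap\mathcal S^n_C$ fits every $\mathcal C_\ell$ exactly when it annihilates every $\mathcal N_\ell$ and fits every $\mathcal B_\ell$. Applying (1) to $\hat U$, this is equivalent to

$$K=\hat UZ\hat U^\top\text{ for some }Z\succeq0,\qquad K\text{ fits }\mathcal B_1,\dots,\mathcal B_q .$$

Since $\mathbf{trace}(K)=\mathbf{trace}(Z)$, the unfolding objective is unchanged. The centering constraint and any constraints between clusters carry over by substitution. We obtain an equivalent SDP with a matrix variable of order $\sum_\ell(d_\ell+1)$ and with $\sum_\ell\binom{d_\ell+1}{2}$ distance constraints within clusters. When every $d_\ell=d$, this is the reduced program of [SFU].

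## 5. Comparison with earlier proofs

Our complete proof of Theorem 2 consists of (1), (2), Lemma 1, the three sentences proving item 1, and the argument leading to (3). Table 1 shows what these steps replace.

| Task | Earlier argument | Present argument |
|---|---|---|
| Feasible matrices lie in the face | Krislock and Wolkowicz (2010): the kernel of the Gram-to-distance operator and two lemmas on ranges and faces. [SFU]: a dual certificate built from two operators and their adjoints. | $u^\top Ku=\|Xu\|^2=0$ on $\mathcal N$ |
| The constraints on $\mathcal B$ suffice | [SFU]: center on $\mathcal C$, track ranges, change basis, center on $\mathcal B$, establish full column rank, and deduce uniqueness in a matrix equation. | Equation (3) |
| A positive definite $\bar Z$ exists | Krislock and Wolkowicz (2010): an explicit block factorization and an eigenvalue computation. | $K_0=X^\top X+\Pi$ |

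Table 1: The steps in the earlier proofs and their replacements.

The first row of our argument is the certificate of [SFU] tested one vector at a time, which makes the adjoints unnecessary. The main saving is in the second row. Zero-sum combinations of points are unaffected by translation, so nothing has to be recentered. Also, any choice of $v$ works in (3), so no uniqueness has to be proved.

One could instead assemble a proof from the rigidity arguments of Section 3. It would factor $K$ into a configuration of points and translate the face condition into the existence of an affine map. For one inclusion it would show that this map is an isometry, and for the other it would use the fact that configurations with equal distances are congruent. Our proof reflects the same geometry, but it constructs neither the configuration nor the map, and Lemma 1 serves for both inclusions.

## 6. Conclusions

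We have derived both exact reductions for cluster-based unfolding from one identity. The distances in a cluster prescribe a quadratic form on zero-sum vectors. This form vanishes on the affine dependencies of the cluster, which reduces the variables. Modulo those dependencies, every zero-sum vector on the cluster is supported on any given affinely spanning subset, which reduces the constraints.

## References

A. Y. Alfakih. Universal rigidity of bar frameworks in general position: a Euclidean distance matrix approach. arXiv:1201.3013, 2012.

A. Y. Alfakih. Universal rigidity of bar frameworks via the geometry of spectrahedra. arXiv:1504.00578, 2015.

J. M. Borwein and H. Wolkowicz. Facial reduction for a cone-convex programming problem. *J. Austral. Math. Soc. Ser. A*, 30(3):369–380, 1981.

R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 33(4):549–563, 2005.

D. Drusvyatskiy, G. Pataki, and H. Wolkowicz. Coordinate shadows of semidefinite and Euclidean distance matrices. *SIAM J. Optim.*, 25(2):1160–1178, 2015. arXiv:1405.2037.

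S. J. Gortler, C. Gotsman, L. Liu, and D. P. Thurston. On affine rigidity. arXiv:1011.5553, 2010.

N. Krislock. *Semidefinite Facial Reduction for Low-Rank Euclidean Distance Matrix Completion*. PhD thesis, University of Waterloo, 2010.

N. Krislock and H. Wolkowicz. Explicit sensor network localization using semidefinite representations and facial reductions. *SIAM J. Optim.*, 20(5):2679–2708, 2010. arXiv:1002.0013.

I. J. Schoenberg. Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espace distanciés vectoriellement applicable sur l'espace de Hilbert". *Ann. of Math. (2)*, 36(3):724–732, 1935.

[SFU] Large-scale manifold learning by semidefinite facial reduction. Manuscript (S. C. H. Hoi and W. Buntine, editors).

K. Q. Weinberger and L. K. Saul. Unsupervised learning of image manifolds by semidefinite programming. In *Proc. IEEE Conf. on Computer Vision and Pattern Recognition*, volume II, pages 988–995, 2004.
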